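# The empirical violation in scenario optimization with constraint relaxation: law-of-large-numbers accuracy for convex and mixed-integer convex programs

Claude

*Autonomous unpublished manuscript*

***Abstract*— In scenario optimization with constraint relaxation, the same $N$ observations serve to make a design and to judge it, so that the fraction of violated scenarios tends to underestimate the risk. Existing certificates correct for this by counting the scenarios needed to reconstruct the solution. If the problem is non-convex, or convex but degenerate, this count can equal $N$ for a design that has no risk at all. We show that, for every convex program in $d$ variables with a fixed penalty and a convex tie-break rule, and for every distribution of the i.i.d. scenarios, the empirical violation is within $O((\sqrt{kd}+d)/N)$ of the risk at any fixed confidence level. Here $k\le N$ is a preset bound on the number of violated scenarios. No non-degeneracy condition is needed, and the order cannot be improved. The bound extends to mixed-integer convex programs with $p$ integer variables of any range, with $2^pd$ in place of $d$, and leads to a two-sided band for the distribution of the constraint function at all non-positive levels. For arbitrary non-convex programs, we give an a posteriori certificate in which satisfied scenarios are counted as hard constraints. It carries an additional logarithmic factor, which we show to be unavoidable.**

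## I. Introduction

In the scenario approach, a decision $x\in\mathcal X$ is made from observations $\delta_1,\dots,\delta_N$, called scenarios, drawn independently from an unknown probability $\mathbb P$ on a space $\Delta$. A flexible way of doing so is optimization with constraint relaxation:

$$
\begin{aligned}\min_{x\in\mathcal X,\ \xi_i\ge0}\quad& c(x)+\rho\sum_{i=1}^N\xi_i\\ \text{subject to:}\quad& f(x,\delta_i)\le\xi_i,\quad i=1,\dots,N.\end{aligned}\tag{1}
$$

The requirement $f(x,\delta_i)\le0$ is *soft*: it may be violated at a price $\rho>0$ per unit. The reliability of the solution $x_N^*$ is measured by its risk $V(x_N^*)$, where

$$V(x):=\mathbb P\{\delta: f(x,\delta)>0\}.$$

The risk is not observable. What the user sees is the number $q_N^*$ of scenarios violated by $x_N^*$. Since $x_N^*$ has been fitted to these scenarios, the *empirical violation* $q_N^*/N$ is biased. This paper asks how large its error can be.

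For convex problems, [2], [3] give two-sided bounds on the risk under the non-accumulation condition that $\mathbb P\{f(x,\delta)=0\}=0$ for all $x$. Garatti and Campi [1], [4] remove both convexity and non-accumulation. They bound the risk from above through the *complexity* $s_N^*$, the size of a smallest sub-sample that contains the violated scenarios and returns $x_N^*$. Exact worst-case bounds in terms of the complexity are given in [5]. In [6], the risk is shown to exceed $s_N^*/N$ by at most $O(1/\sqrt N)$. This controls the optimism of the empirical violation when the excess $s_N^*-q_N^*$ is small. When the excess is of order $N$, [6] shows that the empirical violation of a general decision scheme need not even be consistent.

For program (1), an excess of order $N$ is possible as soon as either assumption of [2], [3] is dropped. A soft constraint exerts only a bounded force, so many satisfied scenarios may be needed to hold the solution in place. There are linear programs in one variable with $V(x_N^*)=0$ and $s_N^*=N$ (Section IV-A). In the mixed-integer example of [1], which has six variables, $99$ violated scenarios come with a complexity of $148$.

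Other standard tools do not fill this gap. Convex constraints have infinite VC dimension already in the plane. The bounds for robust convex and mixed-integer programs [7], [8], and those for discarded constraints [9], use the fact that a few scenarios determine the solution, whereas $x_N^*$ can depend on every violated scenario.

Our main result, Theorem 1, is that the empirical violation of a convex or mixed-integer convex program with a convex tie-break rule is nevertheless accurate. Its error is $O(1/\sqrt N)$ for every $\mathbb P$, and smaller when few scenarios are violated. For convex programs, we determine the exact order of the error in the dimension and the number of violations. We are not aware of an earlier proof even of consistency in this generality. Theorem 2 extends the $1/\sqrt N$ rate to the distribution of $f(x_N^*,\delta)$ at all levels $\ell\le0$. Here [1] gives a one-sided bound, and the two-sided bounds of [10] assume non-degeneracy. Theorem 3 covers arbitrary non-convex programs.

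The underlying idea is that a satisfied constraint can be made *hard* without changing the solution, and one hard constraint can do the work of many soft ones. The core of the paper is the rate of exchange (Lemmas 3 and 4): $j$ random hard constraints replace about $\sqrt{nj}$ out of $n$ soft ones, at a cost that depends only on the dimensions.

## II. Main Results

As in [1], ties in (1) are broken by a fixed total order, and $x'\prec x$ means that $x'$ is preferred. We assume that the solution exists for every finite list of scenarios, and we take measurability for granted. The value of $\rho$ is arbitrary and may depend on $N$, but not on the scenarios.

### A. Accuracy of the empirical violation

*Assumption 1:*

(i) $\mathcal X\subseteq\mathbb R^d$ is the union of $M$ pieces, each the intersection of a convex set with $\mathbb Z^p\times\mathbb R^{d-p}$. On each piece, $c$ and all $f(\cdot,\delta)$ coincide with real-valued convex functions on $\mathbb R^d$, which may change from piece to piece.

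(ii) The order $\prec$ is defined on $\mathbb R^d$, and $\{x':x'\prec x\}$ is convex for every $x$. ⋆

Convex programs have $M=1$ and $p=0$. A mixed-integer convex program can be seen as one piece with $p$ integer variables. If these variables are bounded, it can also be seen as one piece per integer assignment, with $p=0$. Condition (ii) holds for the lexicographic order, and for the usual rule of minimizing further convex functions in turn, completed lexicographically.

Given a confidence parameter $\beta\in(0,1)$, let

$$\Gamma:=2^p(d+1)+\ln(M/\beta).$$

*Theorem 1:* There is a universal constant $C$ such that, under Assumption 1, for every $\mathbb P$ and every $k\in\{0,\dots,N\}$,

$$\mathbb P^N\left\{q_N^*\le k\ \text{ and }\ \Big|V(x_N^*)-\frac{q_N^*}{N}\Big|>C\,\frac{\sqrt{k\Gamma}+\Gamma}{N}\right\}\le\beta .\tag{2}$$

⋆

*Proof:* See Section III-A. ■

The choice $k=N$ gives an error of order $\sqrt{\Gamma/N}$, while $k=0$ gives the order $\Gamma/N$ familiar from robust scenario optimization. For convex and for binary programs, the order $\sqrt{kd}+d$ cannot be improved (Section IV-A). We do not claim that the factor $2^p$ is necessary.

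*Remark 1 (Choosing $\rho$ in advance):* Consider a min-max problem, in which $x=(u,h)$, $c(x)=h$, $f(x,\delta)=f_0(u,\delta)-h$, and $h$ is not bounded above. The control example of [1] has this form. Here $q_N^*\le1/\rho$, since otherwise increasing $h$ would lower the objective. Under Assumption 1, the choice $\rho=1/(\varepsilon N)$ with $\varepsilon\in(0,1)$ therefore guarantees

$$V(x_N^*)\le\varepsilon+C\big(\sqrt{\varepsilon\Gamma/N}+\Gamma/N\big)$$

with confidence $1-\beta$, before any scenario is seen. ⋆

### B. The distribution of the constraint function

Let $h(x,\delta)$ be any real-valued performance index, fixed in advance and not necessarily convex. Define

$$F_x(\ell):=\mathbb P\{\delta: f(x,\delta)\le0,\ h(x,\delta)\le\ell\},$$

and let $\widehat F_x(\ell)$ be the fraction of the $N$ scenarios that lie in the same set.

*Theorem 2:* There is a universal constant $C$ such that, under Assumption 1, for every $\mathbb P$,

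$$\mathbb P^N\Big\{\sup_{\ell\in\mathbb R}\big|F_{x_N^*}(\ell)-\widehat F_{x_N^*}(\ell)\big|>C\sqrt{\Gamma/N}\Big\}\le\beta .$$

⋆

*Proof:* See Section III-B. ■

With $h=f$, this is a Dvoretzky–Kiefer–Wolfowitz band for the cumulative distribution function of $f(x_N^*,\delta)$ over all $\ell\le0$, computed from the scenarios used for the design. It cannot be extended to positive levels, even for convex programs in two variables (Section IV-B).

### C. A certificate for arbitrary non-convex programs

We now drop Assumption 1, so that $\mathcal X$, $c$, $f$ and $\prec$ are arbitrary. Call a pair $(k,r)$ *admissible* if one can select $k$ scenarios, including all the violated ones, and $r$ further scenarios, so that $x_N^*$ is the solution of the program in which:

(i) the $k$ scenarios give soft constraints, as in (1);

(ii) the $r$ scenarios give hard constraints $f(x,\delta_i)\le0$;

(iii) all other scenarios are dropped.

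Let $\epsilon_\beta(\cdot)$ be the function used in [1]. That is, $\epsilon_\beta(N)=1$ and, for $s<N$, $\epsilon_\beta(s)$ is the root $v\in(0,1)$ of

$$\frac\beta N\sum_{a=s}^{N-1}\frac{\binom as}{\binom Ns}(1-v)^{a-N}=1.\tag{3}$$

*Theorem 3:* Let $\beta_{k,r}:=\beta\big/\big[(k+r+1)\binom{k+r}{r}\big]$. For every $\mathbb P$, with probability at least $1-\beta$,

$$V(x_N^*)\le\epsilon_{\beta_{k,r}}(k+r)\quad\text{for all admissible pairs }(k,r).$$

⋆

*Proof:* See Section III-C. ■

The pair $(s_N^*,0)$ is admissible and gives the bound of [1], with $\beta$ divided by $s_N^*+1$. At the other extreme, let $r_N^*$ be the least $r$ for which $(q_N^*,r)$ is admissible. One always has $r_N^*\le s_N^*-q_N^*$, and the two sides can be $1$ and $N$. By [11, Proposition 8],

$$N\epsilon_\beta(s)\le s+2\sqrt{s+1}\Big(\sqrt{\ln(s+1)}+4+\sqrt{\ln(1/\beta)}\Big)+\ln(1/\beta).$$

Hence Theorem 3 gives $NV(x_N^*)\le q_N^*+O(\sqrt{q_N^*\Gamma^*}+\Gamma^*)$, where

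$$\Gamma^*:=(r_N^*+1)\ln\Big(2+\frac{q_N^*}{r_N^*+1}\Big)+\ln\frac1\beta .\tag{4}$$

The first logarithm in (4) cannot be removed (Section IV-C). Its absence from Theorem 1 is due to convexity.

*Remark 2 (Computation):* To find an admissible pair, make all satisfied constraints hard and try to drop them one at a time, keeping those whose removal changes the solution. Minimality is not needed. The constants in Theorems 1 and 2 are large and have not been optimized, so Theorem 3 is the result to use for numerical certification. ⋆

## III. Proofs

Let $\varphi(x,\delta):=\rho\max\{f(x,\delta),0\}$, so that (1) minimizes $c(x)+\sum_i\varphi(x,\delta_i)$. We repeatedly use the fact that a solution is unchanged if soft or hard constraints that it satisfies are added.

Some ingredients are borrowed. Comparison with a random sub-sample goes back to Clarkson and Shor [12], and the binomial factor in Theorem 3 is the analogue of that in [9]. Lemma 1 adapts the mixed-integer optimality certificates of [13]. Removing degeneracy by a random perturbation and decomposing over support sets are techniques of [7], and bounding the risk from below through larger samples is as in [2].

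### A. Proof of Theorem 1

**1) Reduction and notation.** It suffices to prove Theorems 1 and 2 for finitely supported $\mathbb P$. Indeed, apply them to the empirical distribution of a large i.i.d. pool drawn from $\mathbb P$. As the pool grows, the $N$ scenarios come from distinct positions with probability tending to one. In that case they have law $\mathbb P^N$ and are independent of the rest of the pool. By the Glivenko–Cantelli theorem, $V(x_N^*)$ and $F_{x_N^*}$ computed on the pool converge in probability to their true values, uniformly in $\ell$. The error inequalities in the two theorems are strict, so the bounds pass to the limit.

We thus take $\Delta$ finite, with all points of positive probability, and set

$$D:=2^{p+1}(d+1)+1 .$$

The *outcome* of a sample is $z=(x,Q)$, where $x$ is the solution and $Q$ is the multiset of violated scenarios. Below, $z$ ranges over the finitely many outcomes of samples of size $N$. For given $z$, write

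$$q=|Q|,\qquad n=N-q,\qquad v=V(x),\qquad G=\{\delta:f(x,\delta)\le0\}.$$

Let $\omega_z$ be the probability that $q$ draws from $\mathbb P$ form $Q$. If $v=1$, then $q=N$ and the errors in both theorems vanish. We disregard such outcomes and let $\mathbb P_G$ be $\mathbb P$ conditioned on $G$. For $w\in\mathbb R_+^G$, put

$$c_Q:=c+\sum_{\delta\in Q}\varphi(\cdot,\delta),\qquad J_w:=c_Q+\sum_{\delta\in G}w_\delta\,\varphi(\cdot,\delta).$$

Note that $J_w(x)=c_Q(x)$ for all $w$.

**2) The weights that make $x$ optimal.** Assign each of the finitely many solutions to one piece that contains it. Let $E$ be the set of solutions assigned to the piece of $x$, and let

$$
\begin{aligned}
Y&:=\operatorname{conv}(E)\cap(\mathbb Z^p\times\mathbb R^{d-p}),\\
Y'&:=\operatorname{conv}\{x'\in E:x'\prec x\}\cap(\mathbb Z^p\times\mathbb R^{d-p}).
\end{aligned}
$$

Both are compact subsets of the piece. By Assumption 1(ii), every point of $Y'$ is preferred to $x$. Define

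$$W_z:=\{w\in\mathbb R_+^G:\ J_w\ge c_Q(x)\text{ on }Y,\ \ J_w\ge c_Q(x)+\kappa\text{ on }Y'\}.$$

The constant $\kappa>0$ is common to all outcomes and so small that:

(K1) in every sample of size $N$ with outcome $z$, the vector of multiplicities of the satisfied scenarios belongs to $W_z$;

(K2) for every list of at most $N$ scenarios, the objective values of any two of the solutions either coincide or differ by at least $\kappa$.

Such a $\kappa$ exists because there are finitely many lists and because, in (K1), the objective is continuous on $Y'$ and strictly larger there than at $x$. The set $W_z$ is non-empty, closed and convex, and increasing a coordinate never takes a point out of it.

*Lemma 1:* For every $w\in W_z$ there is a matrix $A$ with $D-1$ rows such that $w'\ge0$ and $Aw'=Aw$ imply $w'\in W_z$. ⋆

*Proof:* We work with the convex functions associated with the piece. Let $K=\operatorname{conv}(E)$ and $\mu=\min_YJ_w$. Let $I\subset\mathbb Z^p$ be the finite set of values of the first $p$ coordinates on $Y$, and let $K_i$ be the slice of $K$ where these coordinates equal $i$.

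Apply the optimality condition and the sum rule for subgradients at a minimizer of $J_w$ on $K_i$. This gives affine minorants $\alpha^i_0$ of $c_Q$ and $\alpha^i_\delta$ of $\varphi(\cdot,\delta)$ such that

$$\alpha^i_w:=\alpha^i_0+\sum_{\delta\in G}w_\delta\alpha^i_\delta\ \ge\ \mu\quad\text{on }K_i .$$

The projection of $\{x'\in K:\alpha^i_w(x')<\mu\}$ on the first $p$ coordinates is convex, and its integer points lie in $I\setminus\{i\}$. These projections therefore have no common integer point.

Doignon's theorem [14] states that a finite family of convex sets in $\mathbb R^p$ with no common integer point has a subfamily of at most $2^p$ sets with the same property. Hence $\max_{i\in I'}\alpha^i_w\ge\mu$ on $Y$ for some $I'$ with $|I'|\le2^p$.

The identities $\alpha^i_{w'}=\alpha^i_w$, $i\in I'$, amount to at most $2^p(d+1)$ linear equations in $w'-w$. For $w'\ge0$ they imply $J_{w'}\ge\mu$ on $Y$. Repeat the argument for $Y'$, if it is non-empty, and collect the equations. ■

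**3) An auxiliary convex program.** For $y\in\mathbb R_+^G$, let $\sigma(y):=\inf_{w\in W_z}\langle w,y\rangle$. This function is finite, concave, upper semicontinuous and positively homogeneous. By separation,

$$w\in W_z\iff\langle w,y\rangle\ge\sigma(y)\ \text{ for all }y\ge0.\tag{5}$$

A *marked scenario* is a pair $(\delta,\tau)$ with $\tau\in(0,1]$. Random marks are always independent and uniform. Given lists $S$ (soft) and $H$ (hard) of marked scenarios from $G$, and a constant $\eta>0$, consider

$$
\begin{aligned}\min_{y\in\mathbb R_+^G}\quad&\eta\|y\|^2+\sum_{(\delta,\tau)\in S}\max\{y_\delta-\tau,0\}-\sigma(y)\\ \text{subject to:}\quad& y_\delta\le\tau,\quad(\delta,\tau)\in H.\end{aligned}\tag{6}
$$

The objective is lower semicontinuous and strongly convex, so there is a unique solution $y^*$. We say that $(S,H)$ *confirms* $z$ if the optimal value is at least $-N$. Confirmation is preserved when an element is added to $S$ or $H$, or moved from $S$ to $H$.

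*Lemma 2:* If $\eta$ is small enough, the following hold.

(a) If $Q$ and the scenarios in $S$ form a sample of size $N$ with outcome $z$, then $(S,\emptyset)$ confirms $z$.

(b) Let $T$ and $H$ be lists of marked scenarios from $\Delta$, with $|T|\le N$. There are at most $M$ outcomes $z=(x,Q)$ such that the scenarios of $T$ violated by $x$ form $Q$, $x$ satisfies all of $H$, and $(T\setminus Q,H)$ confirms $z$. ⋆

*Proof:* (a) The multiplicity vector $w$ of $S$ is in $W_z$ by (K1). The sum in (6) is at least $\langle w,y\rangle-N\ge\sigma(y)-N$.

(b) Suppose that two such outcomes have solutions $x$ and $x'$ assigned to the same piece. The solutions are distinct, since $x$ and $T$ determine $Q$. By (K2), we can name them so that, for the list $T$, either $x'$ has an objective value smaller by at least $\kappa$, or the values are equal and $x'\prec x$.

Consider (6) for $z=(x,Q)$. Let $w$ be the multiplicity vector of $T\setminus Q$, and let $y=(\varphi(x',\delta))_{\delta\in G}$. The objective values of $x'$ and $x$ for $T$ are $c_Q(x')+\langle w,y\rangle$ and $c_Q(x)$. By the definition of $W_z$, the quantity $c_Q(x')+\sigma(y)$ is at least $c_Q(x)$, and at least $c_Q(x)+\kappa$ if $x'\prec x$. In both cases,

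$$\sigma(y)-\langle w,y\rangle\ge\kappa .$$

Since $x'$ satisfies $H$, the point $\lambda y$ is feasible in (6) for every $\lambda\ge0$. Its value is at most $\eta\lambda^2\|y\|^2-\lambda\kappa$. Take $\lambda=(N+1)/\kappa$. Only finitely many vectors $y$ can occur, so a single small $\eta$ makes this value less than $-N$ in all cases. This contradicts confirmation. ■

Fix such an $\eta$. Let $\gamma_z(a,j)$ be the probability that $a$ soft and $j$ hard marked scenarios drawn from $\mathbb P_G$ confirm $z$. By Lemma 2(a),

$$\mathbb P^N\{z\}\le\binom Nq\omega_z(1-v)^n\gamma_z(n,0).\tag{7}$$

Next, draw $T$ of size $N-m$ and $H$ of size $j$ from $\mathbb P$. An outcome with $n\ge m$ meets the conditions of Lemma 2(b) with probability

$$\pi_z:=\binom{N-m}q\omega_z(1-v)^{n-m+j}\gamma_z(n-m,j),\qquad\text{so that}\quad\sum_z\pi_z\le M.\tag{8}$$

It remains to compare $\gamma_z(n,0)$ with $\gamma_z(n-m,j)$.

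**4) Exchanging soft for hard constraints.** Let $g(t,s)$ be the probability of confirming $z$ when $|S|$ and $|H|$ are independent Poisson variables with means $t,s>0$. It is positive by Lemma 2(a). Let $\psi=\ln g$, and denote partial derivatives by subscripts.

*Lemma 3:* For all $t,s>0$, it holds that $\psi_s\le D/s$ and $0\le\psi_t\le4D/\sqrt{st}$. ⋆

*Proof:* Say that $(\delta,\tau)$ is *touched* if $y^*_\delta\ge\tau$.

*Step 1: almost surely, at most $D$ elements of $H$ are touched.* Let $R(y)$ be the sum of the first two terms in (6). The point $y=0$ satisfies the hard constraints strictly. Hence there are multipliers $\lambda_i\ge0$, which vanish for the untouched elements $(\delta_i,\tau_i)$ of $H$, and a subgradient $w^0$ of $R$ at $y^*$, such that $y^*$ minimizes $\langle w,y\rangle-\sigma(y)$ over $y\ge0$, where

$$w:=w^0+\sum_i\lambda_i\mathbf e_{\delta_i}$$

and the $\mathbf e_\delta$ are the coordinate vectors. The form of $R$ gives $w^0\ge0$. By homogeneity the minimum is zero. Thus $\langle w,y^*\rangle=\sigma(y^*)$, and $w\in W_z$ by (5).

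Let $A$ be given by Lemma 1. By Carathéodory's theorem for cones in $\mathbb R^D$, we can replace the $\lambda_i$ by multipliers $\lambda_i'\ge0$, supported on at most $D$ touched elements, without changing $Aw$ or $\langle w,y^*\rangle$. The new vector $w'$ is in $W_z$. For every $y\ge0$ that satisfies these at most $D$ constraints,

$$
\begin{aligned}
R(y)-\sigma(y)&\ge R(y^*)+\langle w^0,y-y^*\rangle-\langle w',y\rangle\\
&\ge R(y^*)-\langle w',y^*\rangle=R(y^*)-\sigma(y^*).
\end{aligned}
$$

So $y^*$ is the solution obtained from $S$ and at most $D$ elements of $H$. For each fixed choice of those elements, the solution is independent of the remaining marks in $H$. As the marks have a density, almost surely no remaining constraint holds with equality. There are finitely many choices, and the claim follows.

*Step 2: differential inequalities.* By convexity, adding or removing untouched elements changes neither $y^*$ nor the optimal value. The touched elements thus form the only pair of sub-lists whose own solution touches all of their elements and no others. Summing over sub-lists by the multivariate Mecke equation [15, Chapter 4] gives

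$$g(t,s)=\sum_{a\ge0}\sum_{b=0}^D\frac{t^as^b}{a!\,b!}\,\mathbb E_{a,b}\big[\mathbf 1_{\mathcal E}\,e^{-(t+s)\theta}\big].\tag{9}$$

Here $\mathbb E_{a,b}$ refers to $a$ soft and $b$ hard random elements, and $\mathcal E$ is the event that they confirm $z$ and are all touched. The variable $\theta\in[0,1]$ is the probability that their solution touches a new element.

Dividing (9) by $g$ defines a probability law for $(a,b,\theta)$, whose moments we mark with a tilde. Termwise differentiation yields

$$
\psi_t=\widetilde{\mathbb E}\Big[\frac at-\theta\Big],\qquad
\psi_s=\widetilde{\mathbb E}\Big[\frac bs-\theta\Big],\qquad
\psi_{tt}=\widetilde{\operatorname{Var}}\Big[\frac at-\theta\Big]-\frac{\widetilde{\mathbb E}[a]}{t^2}.
$$

Adding soft elements preserves confirmation, so $\psi_t\ge0$. Making each soft element hard with probability $u/t$ shows that $g(t-u,s+u)\ge g(t,s)$, so $\psi_t\le\psi_s$. This implies $\widetilde{\mathbb E}[a]/t\le\widetilde{\mathbb E}[b]/s\le D/s$. Altogether,

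$$0\le\psi_t\le\psi_s\le\frac Ds,\qquad\psi_{tt}\ge-\frac D{st}.\tag{10}$$

*Step 3: iteration over $s$.* Fix $t_0>0$, and let $\Lambda(s):=\sup_{t\ge t_0}\psi_t(t,s)$. By (10), $\Lambda(s)\le D/s$ and, for $t\ge t_0$ and $u>0$,

$$
\begin{aligned}
u\,\psi_t(t,s)-\frac{Du^2}{2st_0}&\le\psi(t+u,s)-\psi(t,s)\\
&\le\psi(t+u,e^2s)-\psi(t,e^2s)+2D\\
&\le u\,\Lambda(e^2s)+2D .
\end{aligned}
$$

The choice $u=2\sqrt{st_0}$ gives $\Lambda(s)\le\Lambda(e^2s)+2D/\sqrt{st_0}$. Since $\Lambda$ vanishes at infinity, iteration yields

$$\Lambda(s)\le\frac{2}{1-e^{-1}}\frac D{\sqrt{st_0}}\le\frac{4D}{\sqrt{st_0}} .$$

As $t_0$ is arbitrary, the lemma follows. ■

*Lemma 4:* Let $j\ge8D$, $n\ge288D$ and $0\le m\le n/2$. Then

$$\gamma_z(n,0)\le2\,g(n,j/8)\le4\exp\Big(48D+\frac{23Dm}{\sqrt{nj}}\Big)\gamma_z(n-m,j).$$

⋆

*Proof:* A Poisson variable with integer mean $n$ is at least $n$ with probability at least $1/2$. This gives the first inequality.

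For the second, let $s=j/8\ge D$, $n'=n-m$ and $t=n'-6\sqrt{Dn'}$. Then $t\ge n'/2\ge n/4$. By Lemma 3, $\psi_t(\cdot,s)\le\Lambda:=4D/\sqrt{st}$ on $[t,\infty)$. Since $t\Lambda\le4\sqrt{Dn'}$, we have $t(1+\Lambda)\le n'-2\sqrt{n'}$.

Consider the Poisson model with means $(t,s)$, conditioned on confirmation. For $\lambda>0$,

$$\mathbb E\big[(1+\lambda)^{|S|}\big]=e^{\lambda t}\,\frac{g((1+\lambda)t,s)}{g(t,s)}\le e^{\lambda(n'-2\sqrt{n'})}.$$

Take $\lambda=2/\sqrt{n'}$ and use $\ln(1+\lambda)\ge\lambda-\lambda^2/2$. By Markov's inequality, $|S|>n'$ has conditional probability at most $e^{-2}<1/4$. Also, $\mathbb E|H|=s+s\psi_s\le j/4$, so $|H|>j$ has conditional probability at most $1/4$.

Thus, given confirmation, $|S|\le n'$ and $|H|\le j$ with probability at least $1/2$. Since $\gamma_z$ is non-decreasing in both arguments, $g(t,s)\le2\gamma_z(n',j)$. Finally,

$$\psi(n,s)-\psi(t,s)\le\frac{8D}{\sqrt{sn}}\big(m+6\sqrt{Dn}\big)\le\frac{23Dm}{\sqrt{nj}}+48D .\qquad\blacksquare$$

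**5) Conclusion.** Put

$$L:=8D+\lceil\ln(M/\beta)\rceil,\qquad k':=\max\{k,64L\},\qquad B:=\sqrt{k'L}.$$

Since $L\le25\Gamma$ and $B\le\sqrt{kL}+8L$, it is enough to show that

$$\mathbb P^N\{q_N^*\le k,\ |NV(x_N^*)-q_N^*|>46B\}\le\beta.\tag{11}$$

We may assume $46B<N$. Then $8L\le B\le k'/8$ and $k'\le N$. Choose $m=\lceil NL/B\rceil$ and $j=\lceil NL/k'\rceil$, so that

$$m\le2NL/B\le N/4,\qquad L\le j\le2NL/k'\le m/4 .$$

*Upper deviation.* Take an outcome with $q\le k$ and $Nv-q>46B$. Then $n>46B\ge288D$. Moreover, $m\le n/2$: if $k'\le N/2$, then $n\ge N/2$, and otherwise $m\le4B$. So Lemma 4 applies. We also have

$$\frac{\binom Nq}{\binom{N-m}q}\le\Big(\frac{N-m}{n-m}\Big)^m\le\Big(\frac Nn\Big)^m e^{2m^2q/(Nn)},\qquad1-v\le\frac nN\,e^{-46B/n}.$$

Combining these bounds with (7), (8) and Lemma 4 gives

$$\mathbb P^N\{z\}\le4\pi_z\exp\Big(48D+\frac{23Dm}{\sqrt{nj}}+j\ln\frac Nn+\frac{2m^2q}{Nn}-\frac{46B(m-j)}n\Big).$$

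Let $U:=LN/n\ge L$. Using $\ln(N/n)\le q/n$, the four positive terms are at most $6U$, $6U$, $2U$ and $8U$, respectively. The subtracted term is at least $23U$. Thus $\mathbb P^N\{z\}\le4e^{-L}\pi_z$. By (8), these outcomes have total probability at most $4Me^{-L}\le\beta/2$.

*Lower deviation.* A sample of size $N+m$ has outcome $z$ whenever the scenarios violated by $x$ form $Q$, and $Q$ together with the first $n$ satisfied scenarios returns $x$. Therefore

$$\mathbb P^{N+m}\{z\}\ge\frac{\binom{N+m}q}{\binom Nq}(1-v)^m\,\mathbb P^N\{z\}\ge\Big(\frac{1-v}{1-q/(N+m)}\Big)^m\mathbb P^N\{z\}.$$

Suppose that $q\le k$ and $q-Nv>46B$. Since $qm/N\le2B$, we have $q/(N+m)-v\ge44B/N$. The factor on the right is then at least $(1+44B/N)^m\ge e^{22L}$. These outcomes thus have total probability at most $e^{-22L}\le\beta/2$, which proves (11). □

### B. Proof of Theorem 2

Keep the notation above, with $k=N$. We may assume $N\ge64L$, so that $B=\sqrt{NL}$. By (11), outside an event of probability at most $\beta$, the outcome satisfies $|Nv-q|\le46B$. Fix such an outcome $z=(x,Q)$.

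For a list $S$ of scenarios from $G$, of any length, define its *deficit*

$$\operatorname{def}(S):=\sup_{G'}\big(n\,\mathbb P_G(G')-\#\{\text{elements of }S\text{ in }G'\}\big),$$

where $G'$ ranges over the sets $\{\delta\in G:h(x,\delta)\le\ell\}$ and their complements in $G$. Adding an element cannot increase the deficit, and lowers it by at most one. If $|S|=n$, the deficit is $n$ times a Kolmogorov–Smirnov distance. Hence, for the list $S$ of satisfied scenarios,

$$N\sup_\ell|F_x(\ell)-\widehat F_x(\ell)|\le46B+\operatorname{def}(S).\tag{12}$$

We bound the probability that $\operatorname{def}(S)>92B$. This event requires $n>92B$, in which case $n\ge288D$ and $1-v\ge n/(2N)$.

Let $S_a$ consist of the first $a$ terms of an i.i.d. sequence of marked scenarios from $\mathbb P_G$. Independently, let $\nu$ be Poisson with mean $n$, and let $H$ be a Poisson list with mean size $L/8$. By Chebyshev's inequality, $n\le\nu\le n+46B$ with probability at least $1/2-n/(46B)^2\ge1/4$. Thus

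$$
\begin{aligned}
&\Pr\{(S_n,\emptyset)\text{ confirms }z,\ \operatorname{def}(S_n)>92B\}\\
&\qquad\le4\Pr\{(S_\nu,H)\text{ confirms }z,\ \operatorname{def}(S_\nu)>46B\}\\
&\qquad\le4\,g(n,L/8)\Pr\{\operatorname{def}(S_\nu)>46B\}.
\end{aligned}
$$

The last step is the Harris–FKG inequality [15, Theorem 20.4], by which an increasing and a decreasing event of a Poisson process are non-positively correlated.

If $\operatorname{def}(S_\nu)>46B$, then $\nu<n-23B$ or $\operatorname{def}(S_n)>23B$. The first event has probability at most $e^{-(23B)^2/(2n)}$ by the Chernoff bound. The second has probability at most $2e^{-2(23B)^2/n}$ by the Dvoretzky–Kiefer–Wolfowitz inequality [16]. The sum is at most $3e^{-264U}$, where again $U=LN/n$.

Now argue as in (7), and apply Lemma 4 and (8) with $m=0$ and $j=L$:

$$\mathbb P^N\{z,\ \operatorname{def}(S)>92B\}\le24\,e^{48D-264U}(2N/n)^L\pi_z\le24\,e^{-257L}\pi_z .$$

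The sum over $z$ is at most $\beta$. By (12), the supremum in the theorem is at most $138\sqrt{L/N}$ with probability at least $1-2\beta$. Replacing $\beta$ by $\beta/2$ completes the proof. □

### C. Proof of Theorem 3

Independently of the scenarios, draw $a$ uniformly from $\{0,\dots,N-1\}$, a uniformly random set $I$ of $a$ indexes, and $\theta$ uniformly from $[0,1]$. Declare each index in $I$ hard with probability $\theta$, and soft otherwise. Let $\tilde x$ be the solution of the resulting program.

Set $Z=(1-V(\tilde x))^{a-N}$ if $\tilde x$ exists and satisfies all scenarios outside $I$, and $Z=0$ otherwise. Given the auxiliary draws, those $N-a$ scenarios are independent of $\tilde x$. Hence $\mathbb E[Z]\le1$, where the value $Z=\infty$ has probability zero. By Markov's inequality, $\mathbb E[Z\mid\delta_1,\dots,\delta_N]\le1/\beta$ with probability at least $1-\beta$.

Fix a sample for which this holds, and an admissible pair $(k,r)$ with $k+r<N$. Suppose that its $k+r$ scenarios fall in $I$ and receive the types prescribed by admissibility. All other scenarios are satisfied by $x_N^*$, so $\tilde x=x_N^*$. Given $a$, this happens with probability

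$$\frac{\binom a{k+r}}{\binom N{k+r}}\int_0^1(1-\theta)^k\theta^r\,d\theta=\frac{\binom a{k+r}}{\binom N{k+r}}\cdot\frac{\beta_{k,r}}\beta .$$

It follows that

$$\frac{\beta_{k,r}}N\sum_{a=k+r}^{N-1}\frac{\binom a{k+r}}{\binom N{k+r}}\big(1-V(x_N^*)\big)^{a-N}\le1 .$$

The left-hand side increases with $V(x_N^*)$, so comparison with (3) gives the claim. For $k+r=N$, the bound equals $1$. □

## IV. Examples

The following examples show the limits of the three theorems. Ties are broken lexicographically.

### A. Inflated complexity and sharpness of Theorem 1

Take $\mathcal X=[0,1]$, $c(x)=-x$, $f(x,\delta)=x$ and $1/\rho=N-1/2$. The solution is $0$ with all $N$ scenarios and $1$ with fewer. Thus $V(x_N^*)=0$ and $s_N^*=N$, whereas $q_N^*=0$ and $r_N^*=1$.

Next, take $\mathcal X=[0,1]^d$ or $\{0,1\}^d$, $c=0$, and $d\le k\le N/2$. For each coordinate $i$, there are two scenarios of probability $k/(dN)$ each, with $f=x_i$ and $f=1-x_i$. With the remaining probability, $f=-1$. Let $n_i^+$ and $n_i^-$ be the two counts. The solution is a vertex that sides with the majority in each coordinate, so

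$$NV(x_N^*)=k,\qquad q_N^*=\sum_{i=1}^d\min\{n_i^+,n_i^-\},\qquad s_N^*\ge2q_N^*,\qquad r_N^*\le d .$$

For fixed $d$ and $k/N$, the ratio $s_N^*/N$ is therefore asymptotically at least twice the risk.

Let $\lambda=k/d\ge1$ and $Z=n_1^+-n_1^-$. Then $\mathbb EZ^2=2\lambda$ and $\mathbb EZ^4\le14\lambda^2$. Hölder's inequality gives

$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac34\sqrt\lambda,\qquad\text{whence}\quad k-\mathbb Eq_N^*=\frac d2\,\mathbb E|Z|\ge\frac38\sqrt{kd}.$$

Redrawing one scenario changes $q_N^*$ by at most one, and does so with probability at most $4k/N$. The Efron–Stein inequality gives $\operatorname{Var}q_N^*\le2k$. By Chebyshev's inequality, with probability at least $1-128/d$,

$$q_N^*\le k\qquad\text{and}\qquad NV(x_N^*)-q_N^*\ge\tfrac14\sqrt{kd}.$$

This matches (2), since $\Gamma$ is of order $d$ for fixed $\beta$. In the binary case, use $M=2^d$ and $p=0$.

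An error of order $d/N$ occurs even for $k=0$. On $[0,1]^d$, take $c(x)=\sum_ix_i$, $\rho=2$, and $f=u-x_i$, with $\delta=(i,u)$ uniform on $\{1,\dots,d\}\times[0,1]$. No scenario is violated, and $NV(x_N^*)$ converges in law to a sum of $d$ independent unit exponentials.

### B. Theorem 2 fails at positive levels

This example uses an idea of Feldman [17]. Let $\mathcal X$ be the unit disc, $c=0$, and $\delta$ uniform on $\{1,\dots,N^2\}$. Choose unit vectors $a_\delta$ in the first quadrant. For a multiset $T$ of $N$ scenarios, let $u_T$ be the unit vector in the direction of $\sum_{\delta\in T}a_\delta$. For a generic choice of the $a_\delta$, the $u_T$ are distinct, because the determinant of two different sums is a non-zero analytic function of the angles. Put

$$K_\delta:=\operatorname{conv}\{u_T:\delta\in T\},\qquad f(x,\delta):=1-a_\delta^\top x+\lambda\operatorname{dist}(x,K_\delta).$$

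For the sample $T$, the unique solution is $u_T$, and $f(u_T,\delta)\le1$ for all $\delta\in T$. If $\delta\notin T$, then $u_T\notin K_\delta$, because $u_T$ is an extreme point of the disc. For $\lambda$ large enough, this gives $f(u_T,\delta)>1$.

Level $1$ is thus exceeded by none of the scenarios, and by a new $\delta$ with probability at least $1-1/N$. The example also shows that the solution of a convex relaxed program in the plane can encode the entire sample.

### C. The logarithm in (4) is necessary

Let $\mathcal X=\{1,\dots,r\}^r$ and $c=0$. For each pair $(i,l)\in\{1,\dots,r\}^2$, there are two scenarios:

- a *heavy* one, of probability $r^2/N$, with $f=\mathbf 1_{x_i=l}$;
- a *light* one, of probability $r/N$, with $f=\mathbf 1_{x_i\ne l}/(2N)$.

With the remaining probability, $f=0$. Every $x$ has $NV(x)=2r^3-r^2$. All light violations together cost less than one heavy violation, so the solution picks a value of least heavy count in each coordinate.

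Let $N\to\infty$, so that the counts become independent Poisson variables, and then let $r\to\infty$. The following facts hold with probability tending to one.

(i) Every light scenario occurs. One hard light constraint per coordinate then fixes the solution, so $r_N^*\le r$.

(ii) The total number of light scenarios is at most $r^3+r^2$.

(iii) In every coordinate, some heavy count is at most $r^2-r\sqrt{\ln r}$. Indeed, by the Berry–Esseen theorem, each heavy count is this small with probability at least $r^{-2/3}$ for large $r$. The failure probability is therefore at most $re^{-r^{1/3}}$.

Consequently, $q_N^*\le2r^3$ and

$$NV(x_N^*)-q_N^*\ge r^2\big(\sqrt{\ln r}-2\big).$$

This is the order that Theorem 3 gives through (4). A bound without the first logarithm in (4) would give $O(r^2)$, and is therefore false for general non-convex programs.
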